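# A SHORT PROOF OF THE CHARACTERIZATION OF TAIL-MEASURABLE MONOTONE LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

Running Head: MONOTONE LATENT VARIABLE MODELS

## Abstract

Ellis and Junker (1997) proved that an infinite sequence of real random variables has a monotone representation with a unidimensional, tail-measurable latent variable if and only if it is conditionally associated and has vanishing conditional dependence. They also proved that this latent variable is ordinally unique. This paper gives a shorter, self-contained proof of the full theorem.

The original proof first shows that the true-scores of every tail of the sequence generate the tail σ-field, and it imports a comonotonicity lemma. Neither result is used here. Their place is taken by the intermediate value theorem and by the fact that two disjoint tail-events cannot give the same distribution to a tail of the sequence.

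## 1. Introduction

A psychological test is often meant to order persons along a single dimension, in a way that does not depend on the few items that happen to be administered. To express this, let $\mathbf X=(X_1,X_2,\dots)$ be an infinite sequence of manifest variables with arbitrary distributions on the real line. The *monotone latent variable (LV) model* asks for a variable $\Theta$ with three properties:

1. $\Theta$ is real-valued;
2. given $\Theta$, the $X_i$ are independent;
3. every $X_i$ is stochastically nondecreasing in $\Theta$.

The variable $\Theta$ is *tail-measurable* if it can be recovered from $\mathbf X$ after any finite number of items has been discarded.

Rosenbaum (1984), for binary items, and Holland and Rosenbaum (1986), in general, derived conditional association from the model. Converses for binary items were found by Ellis and Van den Wollenberg (1993), under local homogeneity, and by Junker (1993), under a condition on item discrimination. Ellis and Junker (1997; henceforth EJ) removed these restrictions:

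> A monotone LV representation with tail-measurable $\Theta$ exists exactly when $\mathbf X$ is conditionally associated and has vanishing conditional dependence. Any two such latent variables are strictly increasing functions of each other.

The companion article of Junker and Ellis (1997) presents this as an analogue of de Finetti's theorem, and Yuan and Clarke (2001) continue the work in the direction of statistical tests. I know of no proof simpler than that of EJ, so theirs is the standard of comparison here.

That proof rests on a general structure theorem (EJ, Theorem 4), which makes each true-score a measurable function of the true-scores of later items. The present proof needs no such function. It shows that a reversal in the order of two true-scores would force all later true-scores to be *constant* on the union of two disjoint non-null tail-events, and that this is impossible. The same impossibility gives uniqueness.

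*Overview of the paper.* Section 2 contains the definitions and section 3 the idea of the argument. Section 4 states the theorem and assembles its proof, and section 5 compares it with the original. All lemmas are proved in section 6, from textbook probability only.

## 2. Notation and Preliminary Concepts

All variables are defined on one probability space, with outcome space $\Omega$. Functions are assumed measurable, and relations between conditional expectations hold almost surely (a.s.). Put

$$\mathcal F_n=\sigma(X_n,X_{n+1},\dots),\qquad \tau=\bigcap_n\mathcal F_n .$$

Thus $\Theta$ is tail-measurable if $\sigma(\Theta)\subseteq\tau$. As in EJ, an event in $\tau$ is called a *subpopulation*.

The sequence $\mathbf X$ is *conditionally independent* given a σ-field $\mathcal G$ if

$$P\Big(\bigcap_{i\in K}[X_i>x_i]\,\Big|\,\mathcal G\Big)=\prod_{i\in K}P[X_i>x_i\mid\mathcal G]\tag{1}$$

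for all finite $K$ and all real $x_i$. It *satisfies the monotone LV model* with a real random variable $\Theta$ if (1) holds for $\mathcal G=\sigma(\Theta)$ and each $P[X_i>x\mid\Theta]$ is a.s. a nondecreasing function of $\Theta$.

The two manifest conditions are as follows.

1. *Conditional association.* For disjoint finite subsequences $\mathbf Y,\mathbf Z$ of $\mathbf X$, bounded coordinatewise nondecreasing $f,g$, and arbitrary $\mathbf h$,
$$\operatorname{Cov}(f(\mathbf Y),g(\mathbf Y)\mid\mathbf h(\mathbf Z))\ge0 .$$

2. *Vanishing conditional dependence.* For every $n$, every partition $(\mathbf Y,\mathbf Z)$ of $(X_1,\dots,X_n)$, and all bounded $f,g$,
$$\operatorname{Cov}(f(\mathbf Y),g(\mathbf Z)\mid X_{n+1},\dots,X_m)\to0\qquad(m\to\infty).$$

The covariances in the second condition always converge both a.s. and in mean, so the mode of convergence is immaterial.

## 3. True-Scores in Subpopulations

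The *true-scores* of EJ are the variables

$$T_{ix}=P[X_i>x\mid\tau],$$

taken to be $\tau$-measurable with values in $[0,1]$. List those with rational $x$ as $S_1,S_2,\dots$, and define the tail-measurable variable

$$\Theta^*=\sum_{a=1}^\infty2^{-a}S_a .\tag{2}$$

This weighted sum is also EJ's choice of latent variable. The difficulty is to show that all of its terms order the population in the same way.

Routine limit arguments turn the manifest conditions into conditional independence given $\tau$, together with

$$\operatorname{Cov}(T_{ix},T_{jy}\mid A)\ge0\quad\text{for all } i\ne j,\text{ all }x,y,\text{ and all non-null }A\in\tau.\tag{3}$$

Two observations do the rest.

1. *A threshold for one item gives a threshold for any other* (Lemma 5). If $S$ and $R$ are true-scores of different items, then for every $s$ there is an $r$ such that, a.s., $R\ge r$ where $S>s$ and $R\le r$ where $S<s$.

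2. *A subpopulation on which the true-scores of all late items are constant cannot be split* into two non-null subpopulations (Lemma 2). The late items would have the same distribution in both parts, although they determine the part to which an outcome belongs.

Suppose now that one true-score places a subpopulation $B$ above a subpopulation $C$, while another places $C$ above $B$. By the first observation, every true-score of a later item must respect both orders, so it is constant on $B\cup C$. The second observation excludes this. It makes no difference whether the two conflicting true-scores belong to the same item.

## 4. Characterization of the Monotone LV Model

*Theorem 1* (EJ, Theorem 5). Conditions 1.1 and 1.2 below are equivalent.

1. $\mathbf X$ satisfies the monotone LV model with some tail-measurable random variable $\Theta$.
2. $\mathbf X$ satisfies conditional association and vanishing conditional dependence.

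*Uniqueness:* If $\Theta$ and $\Theta'$ are both as in 1.1, then on an event of probability one $\Theta'$ is a strictly increasing function of $\Theta$.

*Proof. 1.1 implies 1.2:* Lemma 1.2 gives vanishing conditional dependence, and Lemma 3 gives conditional association.

*1.2 implies 1.1:* By Lemma 1.1, $\mathbf X$ is conditionally independent given $\tau$. Lemma 4 then gives (3), and Lemma 6 shows that $\Theta^*$ is as required.

*Uniqueness:* By Lemma 7 there is an event of probability one on which $\Theta^*$ is a strictly increasing function of $\Theta$ and also of $\Theta'$. Compose the first function with the inverse of the second. ∎

*Remarks.* As in Lemma 7 of EJ, the transformation is defined on the values that $\Theta$ takes on an event of probability one. It need not extend to the whole line: let every $X_i$ equal $\Theta$, uniform on $(0,1)$, and take $\Theta'=\log\Theta$.

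The subpopulation form of the characterization (EJ, Theorem 6) follows too. Association in every non-null subpopulation and conditional independence given $\tau$ imply (3), so Lemma 6 applies. Conversely, the monotone class step in Lemma 4 works for any bounded nondecreasing $f(\mathbf Y),g(\mathbf Y)$, and Lemma 1 supplies conditional independence given $\tau$ and local homogeneity.

## 5. Discussion

The proof in EJ draws on their Propositions 1–7 and Lemmas 1–11, on a lemma and two adapted theorems of Ellis and Van den Wollenberg (1993), and on Theorem 6 of Holland and Rosenbaum (1986). The present proof is simpler in three respects.

First, *the structure theorem is not needed*. EJ show that, up to null events, $\tau$ is generated by the true-scores of each tail of $\mathbf X$, and they factor variables measurably through countable families of true-scores. Their proofs of necessity, sufficiency and uniqueness all depend on the structure theorem. Here only the constant case, Lemma 2, is used. It is a variant of Kolmogorov's zero-one law and follows from the uniqueness theorem for measures.

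Second, *comonotonicity is proved directly*. EJ import it for different items and give a separate argument for two thresholds of the same item. Here one argument covers both cases, and its only analytic step is to find a zero of a continuous function.

Third, *uniqueness becomes a statement about one monotone function*: Lemma 2 shows that each interval on which this function is flat carries at most one value of the latent variable.

Several ingredients are not new. The true-scores, the sum (2) and the plan of passing through (3) come from EJ, who build on Ellis and Van den Wollenberg. That comonotone variables are nondecreasing functions of their sum is standard (Denneberg, 1994, Proposition 4.5). Lemmas 1 and 4 are shortened forms of steps in EJ, and Lemma 3 is the theorem of Holland and Rosenbaum, proved by the usual quantile construction. The conclusion of Lemma 5 is a threshold form of the lemma of Ellis and Van den Wollenberg as quoted by EJ; I have not compared its proof with their original one. Its balancing equation resembles the equation that defines an expectile (Newey & Powell, 1987).

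The structure theorem of EJ keeps its own interest, since it also covers multidimensional and non-monotone models.

## 6. Appendix: Lemmas and Proofs

### General Facts

The indicator of an event $A$ is written $\mathbf 1_A$, and $t^+=\max(t,0)$.

*Proposition 1.* If σ-fields $\mathcal G_n$ increase and generate $\mathcal G$, or decrease to $\mathcal G$, then $E(W\mid\mathcal G_n)\to E(W\mid\mathcal G)$ a.s. and in mean for every bounded $W$ (Billingsley, 1986, section 35).

*Proposition 2.* Two probability measures that agree on a class closed under finite intersections agree on the σ-field it generates. A class that contains a field and is closed under monotone limits contains the σ-field generated by that field (Billingsley, 1986, section 3).

*Proposition 3* (Harris, 1960; Esary, Proschan & Walkup, 1967). Let $\mathbf V=(V_0,\dots,V_k)$ have independent coordinates with values in Borel subsets of the line. If $f,g$ are bounded and coordinatewise nondecreasing on the product of these subsets, then $\operatorname{Cov}(f(\mathbf V),g(\mathbf V))\ge0$.

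*Proof of Proposition 3.* For one coordinate $V$ with an independent copy $V'$, twice the covariance is $E[(f(V)-f(V'))(g(V)-g(V'))]\ge0$. In general,

$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid V_0)+\operatorname{Cov}(E(f\mid V_0),E(g\mid V_0)).$$

The first term is nonnegative by induction. The second is nonnegative because, by independence, both conditional expectations are nondecreasing in $V_0$. ∎

### Lemmas Concerning Conditional Independence

*Lemma 1.*

1. Vanishing conditional dependence implies that $\mathbf X$ is conditionally independent given $\tau$.
2. If $\mathbf X$ is conditionally independent given a tail-measurable $\Theta$, then it has vanishing conditional dependence, and $T_{ix}=P[X_i>x\mid\Theta]$.

*Proof.* By Proposition 1, the covariances in the definition of vanishing conditional dependence tend to $\operatorname{Cov}(f(\mathbf Y),g(\mathbf Z)\mid\mathcal F_{n+1})$. The condition therefore says that, for every $n$, the variables $X_1,\dots,X_n$ are independent given $\mathcal F_{n+1}$.

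*1.1:* In (1), fix $K$, take $\mathcal G=\mathcal F_{n+1}$, and let $n\to\infty$, using Proposition 1.

*1.2:* An event $U\in\sigma(X_1,\dots,X_n)$ is independent of $\mathcal F_{n+1}$ given $\Theta$, and $\sigma(\Theta)\subseteq\tau\subseteq\mathcal F_{n+1}$. Hence

$$P(U\mid\mathcal F_{n+1})=P(U\mid\Theta).$$

So $X_1,\dots,X_n$ are independent given $\mathcal F_{n+1}$. Conditioning both sides on $\tau$ gives $P(U\mid\tau)=P(U\mid\Theta)$. ∎

*Lemma 2.* Let $\mathbf X$ be conditionally independent given $\tau$, and let $B,C\in\tau$ be disjoint. Suppose that, for some $n$, every $T_{kq}$ with $k\ge n$ and $q$ rational is a.s. constant on $B\cup C$. Then $B$ or $C$ is null.

*Proof.* Suppose that neither is null. Consider the events $U=\bigcap_{k\in K}[X_k>q_k]$, with $K\subseteq\{n,n+1,\dots\}$ finite and all $q_k$ rational. By (1), $P(U\mid\tau)$ is a.s. constant on $B\cup C$, so $P(U\mid B)=P(U\mid C)$. By Proposition 2, $P(\cdot\mid B)$ and $P(\cdot\mid C)$ agree on $\mathcal F_n$. But $B\in\mathcal F_n$, while $P(B\mid B)=1$ and $P(B\mid C)=0$. ∎

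### Lemmas Concerning Conditional Covariances

*Lemma 3.* The monotone LV model implies conditional association.

*Proof.* Let $H_i(x\mid\theta)$ be a regular conditional distribution function of $X_i$ given $\Theta=\theta$. There is a Borel set $D$ with $P[\Theta\in D]=1$ on which $H_i(x\mid\cdot)$ is nonincreasing for all $i$ and all rational $x$. By right-continuity, the same holds for all real $x$. The quantile functions

$$Q_i(\theta,u)=\min\{x:H_i(x\mid\theta)\ge u\}$$

are therefore nondecreasing in both arguments on $D\times(0,1)$.

Let $\mathbf Y=(X_i:i\in K)$ and $\mathbf Z$ be disjoint finite subsequences. Given $\mathbf Z$ and $\Theta=\theta$, the vector $\mathbf Y$ is distributed as $(Q_i(\theta,V_i):i\in K)$, with the $V_i$ independent and uniform on $(0,1)$. Given $\mathbf h(\mathbf Z)$, it is thus distributed as $(Q_i(V_0,V_i):i\in K)$. Here $V_0$ is independent of the other $V_i$ and follows the conditional distribution of $\Theta$ given $\mathbf h(\mathbf Z)$, which is a.s. concentrated on $D$. Apply Proposition 3. ∎

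*Lemma 4.* If $\mathbf X$ is conditionally associated, and conditionally independent given $\tau$, then (3) holds.

*Proof.* Let $U=[X_i>x]$ and $U'=[X_j>y]$ with $i\ne j$, and let $n>\max(i,j)$. Conditional association, with $\mathbf h(\mathbf Z)=\mathbf 1_A$, gives

$$P(A)\,P(U\cap U'\cap A)\ge P(U\cap A)\,P(U'\cap A)$$

for all $A$ in the field $\bigcup_m\sigma(X_n,\dots,X_m)$. This inequality is preserved under monotone limits of $A$, so by Proposition 2 it holds on $\mathcal F_n$. For $A\in\tau$ it reads

$$P(A)\,E(T_{ix}T_{jy}\mathbf 1_A)\ge E(T_{ix}\mathbf 1_A)\,E(T_{jy}\mathbf 1_A),$$

which is (3). ∎

*Lemma 5.* Let $S,R$ be $\tau$-measurable with values in $[0,1]$, and suppose that $\operatorname{Cov}(S,R\mid A)\ge0$ for all non-null $A\in\tau$. Then for every $s$ there is an $r$ such that $R\ge r$ a.s. on $[S>s]$ and $R\le r$ a.s. on $[S<s]$.

*Proof.* For $0\le r\le1$, let $A_r=[(S-s)(R-r)<0]$. It suffices to show that some $A_r$ is null. The function

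$$\varphi(r)=E\big((R-r)\mathbf 1_{A_r}\big)=E\big((R-r)^+\mathbf 1_{[S<s]}\big)-E\big((r-R)^+\mathbf 1_{[S>s]}\big)$$

is continuous, and $\varphi(0)\ge0\ge\varphi(1)$. Choose $r$ with $\varphi(r)=0$. If $A_r$ were non-null, then $E(R\mid A_r)=r$, and hence

$$\operatorname{Cov}(S,R\mid A_r)=E\big((S-s)(R-r)\mid A_r\big)<0,$$

contrary to the hypothesis. ∎

### Lemmas Concerning the Monotone LV Model

*Lemma 6.* If $\mathbf X$ is conditionally independent given $\tau$ and (3) holds, then $\mathbf X$ satisfies the monotone LV model with $\Theta^*$.

*Proof.* For indices $a,b$ and rationals $s,t$, consider

$$B=[S_a>s,\ S_b<t],\qquad C=[S_a<s,\ S_b>t].$$

Suppose that both are non-null. Let $R$ be any true-score of an item later than the items of $S_a$ and $S_b$. Lemma 5, applied to $(S_a,R)$ and to $(S_b,R)$, gives numbers $r,r'$ such that

$$r\le R\le r'\ \text{ a.s. on }B,\qquad r'\le R\le r\ \text{ a.s. on }C.$$

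Thus $r=r'$, and $R$ is a.s. constant on $B\cup C$. This contradicts Lemma 2. So $B$ or $C$ is null.

Delete a null member of each of these countably many pairs, leaving an event $\Omega_0$ of probability one. Let $v,w\in\Omega_0$ satisfy $S_a(v)>S_a(w)$. Then $S_b(v)\ge S_b(w)$ for every $b$, since otherwise suitable $s,t$ would put $v$ in $B$ and $w$ in $C$. Hence $\Theta^*(v)>\Theta^*(w)$. It follows that $S_a=g_a(\Theta^*)$ on $\Omega_0$, where $g_a$ is the nondecreasing function

$$g_a(\theta)=\sup\{S_a(v):v\in\Omega_0,\ \Theta^*(v)\le\theta\}\qquad(\sup\emptyset=0).$$

For real $x$, $T_{ix}$ is a.s. the supremum of the $T_{iq}$ over rational $q>x$, so it too is a.s. a nondecreasing function of $\Theta^*$. Take (1) with $\mathcal G=\tau$ and condition on the $\tau$-measurable variable $\Theta^*$. This gives

$$P\Big(\bigcap_{i\in K}[X_i>x_i]\,\Big|\,\Theta^*\Big)=\prod_{i\in K}T_{ix_i}.$$

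One-element sets $K$ yield monotonicity, and general $K$ then yield conditional independence. ∎

*Lemma 7.* If $\mathbf X$ satisfies the monotone LV model with a tail-measurable $\Theta$, then on an event of probability one $\Theta^*$ is a strictly increasing function of $\Theta$.

*Proof.* By Lemma 1, $\mathbf X$ is conditionally independent given $\tau$, and $S_a=g_a(\Theta)$ a.s. for some nondecreasing functions $g_a:\mathbb R\to[0,1]$. Thus $\Theta^*=G(\Theta)$ a.s., where $G=\sum_a2^{-a}g_a$ is nondecreasing.

The level sets of $G$ that contain more than one point are disjoint intervals, so there are at most countably many. On such an interval $I$, every $g_a$ is constant. By Lemma 2, for every $c$, one of the events

$$[\Theta\in I,\ \Theta\le c],\qquad[\Theta\in I,\ \Theta>c]$$

is null. So $\Theta$ is a.s. constant on $[\Theta\in I]$. All but one point of each $I$ can therefore be deleted from the line without loss of probability for $\Theta$. On the remaining set, $G$ is strictly increasing. ∎
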